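# Degrees of Freedom of Random Masks in Personalized Federated Learning: Asymptotic Optimality and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Partial-update methods for personalized federated learning (PFL) must decide how many weights a client keeps private, and which ones. We measure a mask by its degrees of freedom: the dimension of the set of outputs that the private weights can produce on the client's data. We consider analytic networks, arbitrary data, almost every shared model, and masks on a fixed number of weight blocks joining hidden layers of width $\Theta(m)$. A min-formula gives a bound $D$ on the degrees of freedom of every mask with given per-block budgets. We prove that a random mask attains $(1-o(1))D$ whenever $D\to\infty$ and $D/m$ tends to zero or infinity. For $D$ of order $m^2$, we also require that no two blocks join the same pair of layers. Neither restriction can be dropped. Under the same condition on blocks, we find the sharp rate above which a random mask exactly reproduces every sufficiently small personalization of all the blocks. This second result covers private fractions well above $(\ln m)/m$ and well below $1/\ln^2 m$. The proofs use only neuron permutation symmetry. They also give the sharp upload rate, in the same range, for determining a generic low-rank family of client models up to finitely many possibilities.**

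***Index Terms*—Personalized federated learning, random masks, update rate, sharp threshold, matroids.**

## I. Introduction

In architecture-based PFL, each client divides its model into shared and private weights. The private part may consist of layers [2], [3], channels [4], or individual weights [5]. The SRP-pFed framework of Hu et al. [1] ranks weights by magnitude and searches over the shared fraction, called the *update rate*, by a reinforced random walk. Its purpose is to find a good personalization architecture for each client. The analysis in [1] leaves open how large the private part must be and how much its position matters.

We answer both questions for one basic measure of a mask, the number of independent output directions that it lets the client change. Counting parameters gives only an upper bound on this number. The effects of different weights can be linearly dependent, in ways determined by the architecture and the data. We show that this structure need not be known, because the interchangeability of neurons forces a random mask to be nearly the best one.

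Throughout, the network is analytic, the shared model lies outside a null set, and masks act on a fixed number of blocks between hidden layers of width $\Theta(m)$. Our contributions are as follows.

- **Optimality (Theorem 1).** A random mask attains a $1-o(1)$ fraction of the bound $D$ in (1), which holds for every mask with the same per-block budgets. This requires $D\to\infty$ and $D/m\to0$ or $\infty$. When $D$ is of order $m^2$, the blocks must also join distinct pairs of layers.
- **Critical rate (Theorem 2).** Suppose the blocks join distinct pairs of layers. A random mask with private fraction $q\ge(1+\varepsilon)q^\star$, where $q^\star$ is given by (2), is locally as expressive as personalizing all the blocks, provided $(\ln m)/m\ll q\ll1/\ln^2m$. No mask with density below $q^\star$ in every block has this property.
- **Consequences (Section V).** In that range, random masks can be much smaller than channel-wise masks of equal expressivity in linear networks. Random uploads also determine generic low-rank client models, up to finitely many possibilities, at the parameter count.

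Both theorems hold for every matroid with the relevant symmetry. They concern dimension and make no claim about conditioning or test accuracy.

## II. Related Work

**Random masks:** Experiments on pruning suggest that layer-wise ratios often matter more than the positions of the retained weights [6], [7]. Random masks also work well for fine-tuning [8], [9]. The explanation in [9] assumes a low-rank Fisher matrix with delocalized eigenvectors, and [10] studies the transition for random low-dimensional reparameterizations. Expressivity theorems are known for normalization parameters [11] and low-rank updates [12]. We make no spectral assumption and obtain the optimal leading constant.

**Sampling in matroids:** Without symmetry, independent sampling guarantees a $1-1/e$ fraction of the optimal rank [13], and a logarithmic oversampling factor for spanning [14]. Both are tight in general. Kudekar et al. [15] combined symmetry with a sharp-threshold theorem to prove that codes achieve erasure capacity; see also [16]. Our argument at constant rates adapts their idea. It does not give a sharp result at polynomially small rates.

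**Rigidity and completion:** Studying the closure of a random graph is an idea of Lew et al. [17]. Krivelevich, Lew and Michaeli [18] conjectured that counting predicts the rigidity of random graphs in high dimension. The closest result we know is due to Peled and Peleg [19], who proved this for $N$ vertices and edge probability $o(N^{-1/2})$. Finite completability of low-rank matrices is studied in [20], and [21] gives sampling guarantees up to constant factors. The rectangle-completion step in Lemma 2 is the weak saturation principle of [22]. Our main new ingredient is to clone two neurons and then transfer the resulting rectangle to all rectangles by concentration.

## III. Random Partial Personalization

### A. System Model

*1) Network and blocks:* A client holds $n$ arbitrary inputs. The network has $c$ outputs and parameter $\theta\in\mathbb R^P$. Let $\Phi(\theta)\in\mathbb R^{nc}$ list its outputs on the client's inputs. We assume that $\Phi$ is real-analytic, as it is with tanh, sigmoid, GELU, SiLU or polynomial activations.

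A *layer* is a set of hidden neurons or channels that can be relabeled, together with their parameters, without changing $\Phi$. The weights eligible for personalization form *blocks* $E_1,\dots,E_L$. Block $E_l$ has one weight $(u,v)$ for each $u\in U_l$ and $v\in V_l$, where $U_l$ and $V_l$ are different layers. A dense hidden-to-hidden matrix is one block, and a convolution has one block per kernel offset. Write $E_T=\bigcup_{l\in T}E_l$ and $E=E_{[L]}$.

*2) Degrees of freedom:* A *mask* is a set $S\subseteq E$ of private weights. All other parameters keep their shared values. Let $J_S(\theta)$ be the Jacobian of $\Phi$ with respect to $S$, and put
$$r(S)=\max_\theta\operatorname{rank}J_S(\theta).$$

**Proposition 1.** *The function $r$ is a matroid rank function, invariant under relabeling neurons within layers. For almost every shared model $\theta$ and every mask $S$:*

1. *$\operatorname{rank}J_S(\theta)=r(S)$, and the outputs reachable by changing $S$ form a set of dimension $r(S)$.*
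2. *If $r(S)=r(E)$, the outputs of every sufficiently small change of the weights in $E$ are reproduced exactly by changing only $S$.*

*Proof.* A minor of the Jacobian is analytic, so it vanishes either identically or on a null set. Outside finitely many null sets, all the ranks are maximal simultaneously. Hence $r$ is the rank function of the columns of one matrix. A relabeling $\pi$ satisfies $\partial_{\pi e}\Phi(\pi\theta)=\partial_e\Phi(\theta)$, so $r(\pi S)=r(S)$.

The ranks are constant near $\theta$ and nowhere larger, which gives the first claim. By the constant rank theorem, small changes of $E$ fill a manifold of dimension $r(E)$. If $r(S)=r(E)$, changing $S$ is a submersion into that manifold. □

The proposition covers trained models. Run FedAvg for a fixed finite schedule, with analytic losses and an initialization that has a density. At a fixed initial point, the Jacobian determinant of training is analytic in the step size and equals one at step size zero. Outside a discrete set of step sizes, training is therefore nonsingular almost everywhere, and its output has a density.

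### B. Random Masks and the Benchmark

A *random mask* with rates $q_1,\dots,q_L$ contains each weight of $E_l$ independently with probability $q_l$. In the terminology of [1], $1-q_l$ is the update rate of block $l$. Set $s_l=q_l|E_l|$ and
$$D=\min_{T\subseteq[L]}\Big\{r(E_T)+\sum_{l\notin T}s_l\Big\}.\tag{1}$$
By subadditivity, **every** mask with at most $s_l$ weights in each block has $r(S)\le D$. This includes masks chosen using the data or the weight magnitudes.

Write $r(A\mid B)=r(A\cup B)-r(B)$. The *critical rate* is
$$q^\star=\max_{\emptyset\ne Q\subseteq[L]}\frac{r(E_Q\mid E\setminus E_Q)}{|E_Q|}.\tag{2}$$
For a common rate $q$, we have $D=r(E)$ exactly when $q\ge q^\star$.

## IV. Expressivity Analysis

The analysis uses only the following assumptions.

**Assumption 1.** *The function $r$ is a matroid rank function on $E$, invariant under permutations of the neurons within each layer.*

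**Assumption 2.** *Every layer has between $m$ and $\kappa m$ neurons, with $m\ge2$.*

**Assumption 3.** *No two blocks join the same pair of layers.*

Assumptions 1 and 2 are always in force. Assumption 3 is used only where stated.

The *closure* of $A$ is $\operatorname{cl}(A)=\{e:r(\{e\}\mid A)=0\}$. Its *redundancy* is $\nu(A)=|A|-r(A)$, and $A$ is *dependent* if $\nu(A)>0$. Redundancy is nondecreasing and grows by at most one per added weight. A *coloop* of $A$ is an element $e\in A$ with $e\notin\operatorname{cl}(A-e)$.

### A. Preliminary Lemmas

**Lemma 1.** *Let $S$ be a random mask with $\mathbb E|S|\le s$. Suppose $Z(S)$ changes by at most one when a weight is added. Then $\operatorname{Var}Z\le s$ and*
$$\mathbb P(Z\le\mathbb EZ-t)\le\exp\Big(-\frac{t^2}{2s+2t/3}\Big).$$

*Proof.* Reveal the weights one at a time. A weight of rate $q_l$ contributes a martingale increment of absolute value at most one and conditional variance at most $q_l$. Sum the variances and apply Freedman's inequality [23]. □

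The next lemma turns one spanned weight into a spanned rectangle.

**Lemma 2 (Cloning).** *Let $U^*\subset U_l$ and $V^*\subset V_l$ have $a$ neurons each, and let $A\subseteq E$ touch none of them. Let $u\in U_l\setminus U^*$ and $v\in V_l\setminus V^*$. Suppose $(u,v)\in\operatorname{cl}(A)\cap E_l$ and no weight of $A$ joins $u$ to $v$.*

*Form $C$ by copying all weights of $A$ at $u$ to every neuron of $U^*$, and all those at $v$ to every neuron of $V^*$. In block $l$, define*
$$I=\{w\notin U^*:(w,v)\in\operatorname{cl}(A)\},\qquad J=\{w'\notin V^*:(u,w')\in\operatorname{cl}(A)\}.$$
*If $|A|+|C|<a^2$, then $I\times J\subseteq\operatorname{cl}(A\cup C)$.*

*Proof.* Put $F=\operatorname{cl}(A\cup C)$. For $u^*\in U^*$ and $v^*\in V^*$, the transpositions $(u\,u^*)$ and $(v\,v^*)$ map $A$ into $A\cup C$. So does their product, because no weight of $A$ joins $u$ to $v$. By invariance,
$$U^*\times J,\qquad I\times V^*,\qquad U^*\times V^*\quad\subseteq F.$$
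Since $r(F)<a^2$, the rectangle $U^*\times V^*$ is dependent.

Take $w\in I$ and $w'\in J$. The rectangle $(U^*+w)\times(V^*+w')$ is dependent too. Permutations of its rows and columns act transitively on it, so it has no coloop. All its weights other than $(w,w')$ lie in $F$. Hence $(w,w')\in F$. □

**Lemma 3.** *Suppose the weights of $A$ have pairwise disjoint endpoints, $2|A|<m$, and $|A\cap E_T|\le r(E_T)$ for every $T$. Then $r(A)=|A|$.*

*Proof.* Otherwise, the set $A'$ of non-coloops of $A$ is nonempty, and each $f\in A'$ lies in $\operatorname{cl}(A'-f)$. Let $T$ be the set of blocks meeting $A'$.

Suppose $e\in E_T$ touches no neuron of $A'$. Exchange its endpoints with those of some $f\in A'$ in the same block. This fixes $A'-f$, so $e\in\operatorname{cl}(A')$.

Now let $e\in E_T$ be arbitrary. There is a relabeled copy $A''$ of $A'$ avoiding the neurons of both $A'$ and $e$. The preceding argument gives $A''\subseteq\operatorname{cl}(A')$ and $e\in\operatorname{cl}(A'')$. Thus $E_T\subseteq\operatorname{cl}(A')$, and
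$$r(E_T)\le r(A')<|A'|\le|A\cap E_T|,$$
a contradiction. □

The key step is that a block with noticeable redundancy must be almost fully spanned.

**Lemma 4.** *For $\delta,\eta\in(0,1)$ there is $K=K(\delta,\eta,L,\kappa)$ with the following property. Let $S$ be a random mask with $\mathbb E|S|\le s$, where $s\ge Km$. Suppose that $s\le m^2/K$ or Assumption 3 holds. Then*
$$\mathbb E[\nu(S)-\nu(S\setminus E_l)]\ge\delta s\quad\Longrightarrow\quad\mathbb E\,r(E_l\mid S)\le\eta s.$$

*Proof.* Removing the weights of block $l$ one at a time shows that, for every $A$,
$$\nu(A)-\nu(A\setminus E_l)\le\#\{e\in A\cap E_l:e\in\operatorname{cl}(A-e)\}.\tag{3}$$
In particular, the hypothesis gives $\delta s\le\kappa^2m^2$, so $m$ is large when $K$ is. We choose a small constant $\rho$ in Case 1 and take $K\ge1/\rho$.

*Case 1: $s\le\rho m^2$.* Here $O(\cdot)$ hides constants depending only on $\delta$ and $\kappa$.

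Put $a=\lceil2\sqrt s\rceil$, and fix sets $U^*\subset U_l$ and $V^*\subset V_l$ of size $a$. Delete from $S$ all weights touching them, and call the result $A$. For small $\rho$,
$$\mathbb E|S\setminus A|\le2as/m\le\delta s/2.$$
Hence $\mathbb E[\nu(A)-\nu(A\setminus E_l)]\ge\delta s/2$.

Let $G$ consist of the weights in $\operatorname{cl}(A)\cap E_l$ that avoid $U^*\cup V^*$. The event $e\in\operatorname{cl}(A-e)$ is independent of whether $e\in A$. Thus (3) gives $q_l\,\mathbb E|G|\ge\delta s/2$. Since $q_l\le s/m^2$, we obtain $\mathbb E|G|\ge\delta m^2/2$. As $|G|\le\kappa^2m^2$ and $s$ is large, the event
$$|G|\ge\delta m^2/4,\qquad|S|\le2s\tag{4}$$
has probability at least $\delta/(8\kappa^2)$.

On this event, set $\beta=\delta/(32\kappa)$ and discard three kinds of weights from $G$:

- those with an endpoint whose degree in $G$ is below $\beta m$;
- those with an endpoint whose degree in $S$ exceeds $64\kappa s/(\delta m)$;
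- those whose endpoints are joined by a weight of $S$.

For small $\rho$, each kind numbers at most $\delta m^2/16$. Some $(u,v)\in G$ therefore remains. Cloning its endpoints costs
$$|C|=O(as/m)=O(\sqrt\rho)\,s,$$
so $|A|+|C|<4s\le a^2$. By Lemma 2, there are $I\subseteq U_l$ and $J\subseteq V_l$ of size $b=\lceil\beta m\rceil$ with
$$r(I\times J\mid S)\le|C|=O(\sqrt\rho)\,s.\tag{5}$$

This rectangle depends on $S$. However, every *fixed* $b\times b$ rectangle has the same mean $g=\mathbb E\,r(I\times J\mid S)$, by symmetry. There are at most $4^{\kappa m}$ such rectangles. For $\zeta\in(0,1)$, Lemma 1 bounds the probability that any of them has $r(I\times J\mid S)\le g-\zeta s$ by
$$4^{\kappa m}e^{-\zeta^2s/3}.$$
For large $K$, this is smaller than the probability of (4). Comparing with (5) gives $g\le(\zeta+O(\sqrt\rho))s$.

Finally, $\lceil\kappa/\beta\rceil^2$ fixed rectangles cover $E_l$. Subadditivity gives
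$$\mathbb E\,r(E_l\mid S)\le\lceil\kappa/\beta\rceil^2\big(\zeta+O(\sqrt\rho)\big)s.$$
Choose $\zeta$ and $\rho$ so that this is at most $\eta s$.

*Case 2: $s>\rho m^2$.* Now Assumption 3 holds. Fix $e\in E_l$. Let $S^t$ have rates $\min\{1,q_j+t\}$, coupled to contain $S$, and put
$$h(t)=\mathbb P\big(e\in\operatorname{cl}(S^t-e)\big).$$
By (3) and symmetry, $h(0)\ge\delta$.

Let $\operatorname{Inf}_f$ be the probability that a weight $f$ with rate strictly between zero and one is pivotal for this event. Russo's formula gives $h'(t)=\sum_f\operatorname{Inf}_f$ for almost every $t>0$. We use the influence inequality for product spaces [24], [25, Theorem 3.4]. It states that, for an absolute constant $c_0>0$,
$$\sum_f\operatorname{Inf}_f\ge c_0\,h(1-h)\ln\frac1{\max_f\operatorname{Inf}_f}.$$

By Assumption 3, each $f\ne e$ has an endpoint outside $e$. Its orbit under the permutations fixing $e$ thus has at least $m-1$ elements, all with the same influence. Either every influence is at most $m^{-1/2}$, or their sum is at least $(m-1)/\sqrt m$. In both cases, $h'\ge c_1h(1-h)\ln m$ for an absolute $c_1>0$.

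Consequently, $h(\tau)\to1$ as $m\to\infty$ for every fixed $\tau>0$. Moreover,
$$\mathbb E\,r(E_l\mid S)\le\tau|E|+(1-h(\tau))|E_l|\le\frac{L\kappa^2}{\rho}\big(\tau+1-h(\tau)\big)s.$$
Choose $\tau$ small and then $K$ large. □

### B. Optimality of Random Masks

**Theorem 1.** *For $\varepsilon\in(0,1)$ there is $K=K(\varepsilon,L,\kappa)$ with the following property. Suppose that $D$ in (1) satisfies one of:*

1. *$K\le D\le m/K$;*
2. *$Km\le D\le m^2/K$;*
3. *$D\ge Km$, and Assumption 3 holds.*

*Then the random mask satisfies*
$$(1-\varepsilon)D\le\mathbb E\,r(S)\le D,\qquad\mathbb P\big(r(S)\ge(1-\varepsilon)D\big)\ge1-\varepsilon.$$

*Proof.* The upper bound follows by taking expectations in $r(S)\le r(E_T)+|S\setminus E_T|$.

The function $T\mapsto r(E_T)$ is monotone and submodular. Edmonds' polymatroid theorem [26] states that (1) is the maximum of $\sum_lx_l$ over all $x$ with $0\le x_l\le s_l$ and $\sum_{l\in T}x_l\le r(E_T)$ for every $T$. Lowering the rates can only lower the rank. We may therefore assume
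$$s:=\sum_ls_l=D,\qquad\sum_{l\in T}s_l\le r(E_T)\quad\text{for all }T.\tag{6}$$
It suffices to prove $\mathbb E\,\nu(S)\le\varepsilon s$. The probability bound then follows from the variance bound in Lemma 1, after halving $\varepsilon$ and enlarging $K$.

In the first case, delete every weight of $S$ that shares an endpoint with another. The expected number deleted is at most $2s^2/m$. Keep at most $\lfloor s_l\rfloor$ of the remaining weights in block $l$. By (6) and Lemma 3, the resulting set is independent. Hence
$$\mathbb E\,r(S)\ge s-2s^2/m-L\sqrt s-L\ge(1-\varepsilon)s$$
for large $K$.

In the other two cases, suppose $\mathbb E\,\nu(S)>\varepsilon s$. Put $\delta=\varepsilon/(2L)$ and $S_T=S\cap E_T$. Starting from $T=[L]$, remove an index $l$ whenever
$$\mathbb E[\nu(S_T)-\nu(S_{T\setminus\{l\}})]<\delta s.$$
When this process stops, $\mathbb E\,\nu(S_T)>\varepsilon s/2$. Lemma 4, with $\eta=\delta$, applies to the mask $S_T$ and every $l\in T$. Therefore
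$$r(E_T)\le\mathbb E\,r(S_T)+\sum_{l\in T}\mathbb E\,r(E_l\mid S_T)<\sum_{l\in T}s_l-\frac{\varepsilon s}2+L\delta s=\sum_{l\in T}s_l.$$
This contradicts (6). □

**Remark 1.** *The constant $K$ does not depend on the data, the activation, or the number of outputs. These affect the answer only through the numbers $r(E_T)$. The rank also measures linearized training loss: for a standard Gaussian residual $\xi$ independent of $S$, we have $\mathbb E_\xi\min_z\|J_Sz-\xi\|^2=nc-r(S)$.*

### C. The Critical Rate

We now remove the remaining deficiency in rank.

**Theorem 2.** *Let Assumption 3 hold. For $\varepsilon\in(0,1)$ there is $K=K(\varepsilon,L,\kappa)$ such that a random mask with common rate $q$ satisfies $r(S)=r(E)$ with probability at least $1-\varepsilon$, provided*
$$q\ge(1+\varepsilon)q^\star\qquad\text{and}\qquad\frac{K\ln m}{m}\le q\le\frac1{K\ln^2m}.$$
*Conversely, every mask with density below $q^\star$ in each block has $r(S)<r(E)$.*

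*Proof.* For the converse, take a maximizing $Q$ in (2). Then
$$r(S)\le r(E\setminus E_Q)+|S\cap E_Q|<r(E).$$

For the main claim, put $R=r(E)$ and assume $R>0$. We may couple $S$ to contain independent random masks $S_1$ and $S_2$, of rates
$$q_1=(1-\varepsilon/4)q\ge(1+\varepsilon/2)q^\star,\qquad q_2=\varepsilon q/4.$$
Let $s=q_1|E|$ and $\beta=\varepsilon/16$. Note that $R\le q^\star|E|\le s$.

We choose a small $\gamma>0$ and then a large $K$. The range of $q$ forces $m\to\infty$ as $K\to\infty$. Constants in $O(\cdot)$ depend only on $\varepsilon,L,\kappa$.

For a set $W$ of neurons, let $E_T[W]$ denote the weights of $E_T$ with both endpoints in $W$. If $W$ omits at most an $\alpha$ fraction of each layer, then
$$r(E_T[W])\ge(1-2\alpha)\,r(E_T).\tag{24a}$$
To see this, relabel a basis of $E_T$ at random. Each element lands in $E_T[W]$ with probability at least $1-2\alpha$.

*Step 1: Almost all weights are spanned.* Designate $\lfloor\gamma m\rfloor$ neurons in each layer as *spare*. Let $E^\circ$ be the set of weights with no spare endpoint, and put $A=S_1\cap E^\circ$.

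Let $A_t$ be a random mask of rate $tq_1$ on $E^\circ$, and define $f(t)=\mathbb E\,r(A_t)$. Then
$$f'(t)=q_1\sum_{e\in E^\circ}\mathbb P\big(e\notin\operatorname{cl}(A_t-e)\big),$$
which is nonincreasing in $t$.

Set $t_0=1/(1+\varepsilon/2)$. At rate $t_0q_1\ge q^\star$, the benchmark (1) equals $R$. A mask of this rate on $E$ has expected rank at least $R-\gamma s$. This is trivial if $R\le\gamma s$, and otherwise follows from the third case of Theorem 1. Deleting weights at spare neurons costs at most $2\gamma s$ in expectation.

Thus $f(t_0)\ge R-3\gamma s$, while $f(1)\le R$. Concavity gives $f'(1)=O(\gamma)s$, and hence
$$\mathbb E|E^\circ\setminus\operatorname{cl}(A)|=O(\gamma)m^2.$$

With probability at least $1-\varepsilon/2$, the following properties all hold.

- (a) $|E^\circ\setminus\operatorname{cl}(A)|\le\sqrt\gamma\,m^2$.
- (b) In each incident block, the degree of every neuron in $S_1$ is within a factor $1\pm\beta$ of its mean.
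- (c) Every set of $x$ neurons, with $1\le x\le\gamma^{1/5}m$, contains fewer than $\beta q_1mx/2$ weights of $S_1$.

Property (a) follows from Markov's inequality, and (b) from Chernoff bounds. For (c), a fixed set has at most $x^2/2$ possible weights. It fails with probability at most
$$\Big(\frac{ex}{\beta m}\Big)^{\beta q_1mx/2}\le e^{-\beta q_1mx/2}.$$
A union bound over at most $(2L\kappa m)^x$ sets for each $x$ finishes the check. Fix an $S_1$ satisfying (a)–(c).

*Step 2: Random clones span a large subnetwork.* Put $a=\lceil2\sqrt s\rceil=O(m\sqrt q)$. For each block, independently choose a uniform $(u,v)\in E_l\cap E^\circ$. Also choose uniform $a$-subsets $U^*,V^*$ of the spare neurons in its two layers. Copy the weights of $A$ as in Lemma 2, and let $C$ be the union of these copies over all blocks.

By (b), $|C|=O(\sqrt q)s$, so $|A|+|C|<a^2$. By (a) and (b), with probability at least $1/2$ the following holds in every block:

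- $(u,v)\in\operatorname{cl}(A)\setminus A$;
- each of $u,v$ meets at most $\gamma^{1/4}m$ weights of $E^\circ\setminus\operatorname{cl}(A)$.

On this event, Lemma 2 shows that $F=\operatorname{cl}(S_1\cup C)$ contains $E[W]$ for a set $W$ omitting $O(\gamma^{1/4})m\le\gamma^{1/5}m$ neurons.

*Step 3: The subnetwork extends to everything.* Enlarge $W$ to a maximal set with $E[W]\subseteq F$, and suppose it omits some neuron. By (c), an omitted neuron $w$ has fewer than $\beta q_1m$ neighbors in $S_1$ among the omitted neurons.

For a block $l$ incident to $w$, let $B_l$ be its weights joining $w$ to $W$. Let $m_l$ be the size of its other layer. By (b),
$$|S_1\cap B_l|\ge(1-2\beta)q_1m_l\ge(1+\varepsilon/4)q^\star m_l.\tag{24b}$$
Let $Q$ be the set of incident blocks with $B_l\not\subseteq F$. It is nonempty by maximality. Put
$$W'=W+w,\qquad B=\bigcup_{l\in Q}B_l,\qquad Y=E[W']\setminus B\subseteq F.$$

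We claim that $r(S_1\cap B\mid Y)=|S_1\cap B|$. Otherwise, some $e\in S_1\cap B_l$ with $l\in Q$ is spanned by $Y\cup(S_1\cap B)-e$. For $e'\in B_l\setminus S_1$, exchange the endpoints of $e$ and $e'$ in $W$. By Assumption 3, this preserves the spanning set. Hence $e'\in F$, which contradicts $B_l\not\subseteq F$.

Thus (24b) gives
$$r(B\mid Y)\ge(1+\varepsilon/4)q^\star\sum_{l\in Q}m_l.\tag{24c}$$

Let $V$ be the layer of $w$. Build $E[W']$ from $E_{[L]\setminus Q}[W']$ by adding the missing weights of the neurons in $V\cap W'$, one neuron at a time. By symmetry and submodularity, each addition raises the rank by at least $r(B\mid Y)$. Using (24a) and (2),
$$|V\cap W'|\;r(B\mid Y)\le R-r(E\setminus E_Q)+2\gamma^{1/5}R\le q^\star|E_Q|+2\gamma^{1/5}q^\star|E|.$$
Since $|E_Q|=|V|\sum_{l\in Q}m_l$, this yields
$$r(B\mid Y)\le\big(1+O(\gamma^{1/5})\big)q^\star\sum_{l\in Q}m_l.$$
For small $\gamma$, this contradicts (24c). Therefore $r(S_1\cup C)=R$ with probability at least $1/2$ over $C$.

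*Step 4: Independent weights replace the clones.* A given weight can belong to $C$ only if one endpoint is selected as a clone and the original neuron is an $A$-neighbor of its other endpoint. By (b), the probability of this is at most
$$\lambda=O\Big(\frac{a}{\gamma m}\,q\Big)=O(q^{3/2}/\gamma).$$

Fix any $X\supseteq S_1$, and put $\Delta=R-r(X)$. Whenever $S_1\cup C$ has rank $R$, the set $C$ has at least $\Delta$ weights outside $\operatorname{cl}(X)$. Taking expectations over $C$ gives
$$\lambda\,|E\setminus\operatorname{cl}(X)|\ge\Delta/2.$$
Adding one uniform random weight to $X$ therefore multiplies the expected deficiency by at most $1-1/(2\lambda|E|)$.

With probability $1-o(1)$, the mask $S_2$ can be coupled to contain $t=\lfloor q_2|E|/2\rfloor$ independent uniform draws. After these draws, the expected deficiency is at most
$$R\exp\Big(-\frac{t}{2\lambda|E|}\Big)\le R\exp\big(-\Omega(\gamma/\sqrt q)\big)\le Rm^{-3}$$
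for large $K$. Since $R\le L\kappa^2m^2$, the deficiency is zero with probability $1-o(1)$. The total failure probability is at most $\varepsilon$. □

## V. Examples and Discussion

### A. Element-Wise and Channel-Wise Masks

Consider a deep linear network of hidden width $m$, with $c\le m$ outputs and client data of rank $k\le m$. Personalize one hidden-to-hidden matrix $W$. Then $\Phi=AWB$, where generically $\operatorname{rank}A=c$ and $\operatorname{rank}B=k$. Hence $r(E)=ck$.

Suppose $m\ln m\ll ck\ll m^2/\ln^2m$. By Theorem 2, $(1+\varepsilon)ck$ random private weights, in expectation, give full rank with high probability. Because $\Phi$ is affine in $W$, the conclusion is global: the client can fit every linear target on its data.

A channel-wise mask with $x<c$ full rows and $y<k$ full columns has rank at most $ck-(c-x)(k-y)$. It therefore needs at least $m\min\{c,k\}$ weights for full rank. This exceeds the random threshold by the factor $m/\max\{c,k\}$.

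### B. Random Partial Uploads

Suppose the models of $N$ clients form a generic $N\times d$ matrix of rank $k$, with $N,d\in[m,\kappa m]$. Each entry is uploaded independently with probability $q$.

The gradients of the entries with respect to a rank-$k$ factorization define a matroid satisfying Assumption 1. It has one block, of rank $k(N+d-k)$. The uploads leave finitely many rank-$k$ completions exactly when they have full rank in this matroid [20]. Theorem 2 gives the following.

**Corollary 1.** *If $\ln m\ll k\ll m/\ln^2m$, then*
$$q^\star=\frac{k(N+d-k)}{Nd}$$
*is a sharp threshold for the uploads to determine all client models up to finitely many possibilities.*

For every $k\to\infty$, including $k$ proportional to $m$, Theorem 1 shows that rate $q^\star$ determines all but a vanishing fraction of the degrees of freedom.

### C. Necessity of the Restrictions

In the linear network above, take $k=1$ and $c=m$. The rank of a mask is then the number of rows it meets. At rate $1/m$, we have $D=m$ but $\mathbb E\,r(S)\sim(1-1/e)m$. Thus Theorem 1 fails when $D$ is of order $m$. Full rank in this example requires a rate of order $(\ln m)/m$, although $q^\star=1/m$. The lower limit on $q$ in Theorem 2 is therefore needed.

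Next, take $k=c=m$ and replace $W$ by a sum $W+W'$ of two blocks. At rate $1/2$, we have $D=m^2$ but $\mathbb E\,r(S)=3m^2/4$. Hence Assumption 3 cannot be dropped at constant rates.

### D. Limitation and Future Work

For nonlinear networks, our guarantee of exact reproduction is local, and we do not bound the size of the neighborhood or of the required private weights. ReLU networks are not covered, because their Jacobian matroid depends on the activation pattern. The constants depend on the number of blocks and are not optimized. Theorem 1 covers constant rates, but we have not proved exact spanning there.

## VI. Conclusion

In wide analytic networks, neuron symmetry makes random masks asymptotically optimal in degrees of freedom, apart from the exceptions identified above. The attainable dimension is given by the min-formula (1). In the sparse range of Theorem 2, the rate needed to match full personalization of the blocks locally is given by (2). Within these regimes, any substantial benefit of selecting private weights over drawing them at random, at the same per-block budgets, must come from a property other than dimension, such as conditioning or alignment with the client's labels.
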